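# Certifying Behavior With Finitely Many Bets

Claude

*Autonomous unpublished manuscript*

## Abstract

An asymptotically optimal audit can be built without locating the hardest pair of agents. We give simpler proofs of the two main results of Quan's *Certifying Behavior Without Hiding the Sandbox*. The first is the sharp identification interval for finite interaction trees with complete logs and unrestricted policies. It follows by cancelling one factor and splitting one sum. The second is the certification theorem for finite record alphabets, known linear record laws, compact convex risk classes, and independent resets. When the separation Γ between the classes is positive and finite, it says that the optimal worst-case expected number of runs is asymptotic to log(1/δ)/Γ as the error level δ tends to zero. We separate each pair of agents by a bet with an affine payoff, keep finitely many bets, and mix them by least squares. The proof needs no saddle point and no separate treatment of zero probabilities. Its ingredients are classical, and the contribution is the shorter argument.

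## 1. Introduction

An auditor watches an agent inside a sandbox and wants to bound what it will do outside. Quan [1] answers two questions about this task in a finite model. Which deployment values are compatible with everything the auditor could see? How many runs does it take to certify a low value?

We reprove both answers under their original hypotheses. Most of the work in [1] goes into the second. That proof finds a saddle point of a weighted relative entropy and differentiates there to obtain a score. Zero probabilities obstruct this step, so it smooths the model, transfers the score back, and shows that the smoothed values converge.

We linearize first. Relative entropy is a supremum of affine functions, even at the boundary of the simplex, and each of these functions is the payoff of a bet that the auditor can place. Compactness leaves finitely many bets. One minimization then supplies both the sampling rule and the score. Section 3 states the results, and the appendices prove them in full.

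## 2. Related Work

**Identification.** Propositions 1–3 are due to Quan [1], and we keep that numbering. The split at the first unsupported history also comes from [1]. Realization plans are standard [2], and bounding an unobserved branch by its extreme values is the method of Manski [3]. Our change is to avoid conditioning on histories.

**Convex testing.** Grünwald, de Heide, and Koolen [4] obtain optimal scores from information projections. Goldenshluger, Juditsky, and Nemirovski [5] obtain tests from a saddle point. The closest duality is that of Ram, Larsson, Ruf, and Ramdas [6]. They treat one experiment on a general measurable space, using the Donsker–Varadhan formula and two applications of Sion's minimax theorem. Our final rescaling of the score also appears in their proof.

**Choice of experiment.** Randomized sequential design goes back to Chernoff [7]. Brandão, Harrow, Lee, and Peres [8] exchange labelled mixtures of measurements with convex hypotheses, through a minimax theorem that allows infinite divergence. Degenne and Serré [9] determine optimal rates at each instance for adaptive sampling in much more general models. For the finite problem here, one elementary step handles the experiment and the score together.

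**Borrowed tools.** The affine formula for relative entropy is its Fenchel representation, used for example in [10]. Passing to a finite subcover is a familiar step in minimax proofs. The mixing step is the affine case of a theorem of Fan, Glicksberg, and Hoffman [11], and least-squares proofs of such alternatives are known [12]. The stopping arguments are those of Ville [13] and Wald [14]. We prove each tool in the form needed.

## 3. Methods

### 3.1 Agents, controllers, and audits

An agent is a point $x$ of a compact convex set $X\subset\mathbb R^n$. Running it under a safe controller $j$ produces a record in a finite alphabet $\mathcal Y$. The record law $p_j(\cdot\mid x)=M_jx$ and the deployment target $J(x)=c^\top x\in[0,1]$ are known linear functions of $x$. Two agents are *equivalent* if their record laws agree under every controller. We take the set of controllers to be finite, and Appendix B.5 removes this restriction.

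An audit uses independent random coins $\omega_0,\omega_1,\ldots$ whose laws do not depend on the agent. Before run $t$ it chooses a controller $j_t$ from $\omega_0,\ldots,\omega_t$ and the earlier records. The agent is reset, so given this information the record $Y_t$ has law $p_{j_t}(\cdot\mid x)$. Write $\mathcal F_t=\sigma(\omega_0,\ldots,\omega_t,Y_1,\ldots,Y_t)$. A *certifier* is an audit together with a stopping time $T$ for this filtration. The value $T=\infty$ means that no certificate is issued.

### 3.2 What complete logs identify

In this subsection a run is a path in a finite tree of complete histories, and its record is the leaf reached. Each internal node belongs to the agent or to the environment. A policy $\pi$ assigns an arbitrary action distribution to each agent node. Its realization plan $x(h)$ is the product of the action probabilities on the path to $h$.

Let $k_j(h)$ be the product of the observation probabilities on that path under controller $j$, and let $k_*(h)$ be the same product in deployment. A run visits $h$ with probability $k_j(h)x(h)$ or $k_*(h)x(h)$, respectively. The target $J$ is the deployment mean of a function $f$ from leaves to $[0,1]$.

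The *safe support* is
$$R=\{h: k_j(h)>0\text{ for some }j\}.$$
The *first exits* $h_1,\ldots,h_m$ are the nodes outside $R$ whose parents lie in $R$. Let $V_i(\pi)$ be the mean of $f$ in a deployment run started at $h_i$. Let $L_i$ and $U_i$ be its minimum and maximum over policies. Put
$$\beta_x=\sum_{\text{leaves }\ell\in R}k_*(\ell)x(\ell)f(\ell),\qquad \mu_x(h_i)=k_*(h_i)x(h_i).$$

**Proposition 1 (identification interval).** In this tree model, with complete logs and unrestricted policies, the targets of the agents equivalent to $x$ form exactly the interval
$$\Big[\beta_x+\sum_{i=1}^m\mu_x(h_i)L_i,\ \ \beta_x+\sum_{i=1}^m\mu_x(h_i)U_i\Big].$$
In particular, its width is $\sum_i\mu_x(h_i)(U_i-L_i)$.

The reason is that the record laws reveal exactly the coordinates of $x$ in $R$. Appendix A gives the proof.

### 3.3 From single bets to a certificate

Return to the general model of Section 3.1. Fix $0\le\tau_0<\tau\le1$ and $0<\delta<1$. Assume that the compact convex classes
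$$G=\{x\in X:J(x)\le\tau_0\},\qquad B=\{x\in X:J(x)\ge\tau\}$$
are nonempty. A certifier is *δ-sound* if $P_b(T<\infty)\le\delta$ for all $b\in B$. Its *cost* is $\sup_{g\in G}E_gT$, and it is *complete* if the cost is finite. Let $C_\delta$ be the infimum of the costs of δ-sound certifiers. With $D$ denoting relative entropy, define
$$d(g,b)=\max_jD(M_jg\,\|\,M_jb),\qquad \Gamma=\inf_{g\in G,\ b\in B}d(g,b).$$

**Proposition 2 (certification).** In the model of Section 3.1, with $G$ and $B$ as above:

1. The infimum defining Γ is attained. It is zero if and only if some $g\in G$ and $b\in B$ are equivalent. In that case no certifier is both δ-sound and complete.
2. If $0<\Gamma<\infty$, then
$$C_\delta\ge\frac{\log(1/\delta)}{\Gamma}\quad\text{for every }\delta,\qquad \lim_{\delta\downarrow0}\frac{C_\delta}{\log(1/\delta)}=\frac1\Gamma .$$

The lower bound covers adaptive audits. The limit is achieved by audits that draw all their controllers independently from one mixture, chosen in advance for the given δ.

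A *bet* is a controller $j$ with a score function $e:\mathcal Y\to(0,\infty)$. A *mixed bet* draws one of finitely many bets at random, runs its controller, and scores the record. The upper bound rests on the following lemma.

**Lemma (mixed bet).** For every real $\gamma<\Gamma$ there is a mixed bet whose score $W$ satisfies
$$E_bW\le1\quad(b\in B),\qquad E_g\log W>\gamma\quad(g\in G).$$

The certifier repeats this bet until the product of the scores reaches $1/\delta$. Appendix B proves the lemma and the proposition.

### 3.4 Robustness to conditional error

For completeness we include the remaining proposition of [1]. Before run $t$, choose a nonnegative score function $e_t$ of the controller–record pair, with finite range $r_t=\max e_t-\min e_t$. Also choose numbers $\nu_t,\eta_t\ge0$. All these choices may depend on the past.

**Proposition 3 (robustness).** Suppose that, given the past, $e_t$ has mean at most $1+\nu_t$ under a nominal law, and the actual law is within total variation distance $\eta_t$ of that nominal law. Then, under the actual law,
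$$P\Big(\exists n:\ \prod_{t=1}^n\frac{e_t}{1+\nu_t+\eta_tr_t}\ge\frac1\delta\Big)\le\delta .$$

Appendix C gives the proof, which is essentially that of [1].

## 4. Results

### 4.1 The smoothing and saddle-point steps disappear

Table 1 compares the arguments. Zero probabilities need no repair because every bet has a strictly positive score and hence a finite payoff. Only the squares of positive parts of affine functions are differentiated at a minimizing pair.

**Table 1.** The steps used for Propositions 1 and 2.

| Task | Proof in [1] | Proof here |
|---|---|---|
| Find what the logs determine | Action conditionals, inductive coupling, null histories | Cancel $k_j(h)$ |
| Choose the mixture and score | Joint convexity of $D$, minimax saddle, directional optimality | Finite cover and least squares |
| Allow zero probabilities | Smoothed laws, transferred scores, convergence of smoothed values | No additional step |
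| Bound the cost from below | Chain rule, data processing, limit over truncations | Wald's identity and Jensen's inequality |
| Exclude certification when $\Gamma=0$ | Induction over adaptive audits | The same lower bound |

### 4.2 The slack in the lemma is necessary

The lemma gives up a little growth by taking $\gamma<\Gamma$. This cannot be avoided in general.

Let $X$ be the simplex of probability vectors $(x_0,x_1,x_2)$, with $J(x)=x_2$, $\tau_0=0$, and $\tau=1$. Controller 1 returns a bit with mean $x_1$. Controller 2 returns a bit with mean $x_0+(x_1+x_2)/2$. The only high-risk agent is $b=(0,0,1)$. A low-risk agent with $x_1>0$ has $d(g,b)=\infty$, while $g_0=(1,0,0)$ has $d(g_0,b)=\log2$. Hence $\Gamma=\log2$.

A mixture that never uses controller 1 cannot distinguish $(0,1,0)$ from $b$. A mixture that uses it with probability $w>0$ collects divergence only $(1-w)\log2$ per run at $g_0$. By the argument of Appendix B.4, its cost is at least $\log(1/\delta)/((1-w)\log2)$. So no single mixture achieves the limit in Proposition 2. The mixture must vary with δ, as it may through the smoothing parameter in [1].

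## 5. Discussion and Limitations

**What is simpler.** Proposition 2 now follows from a scalar maximization, a finite subcover, a least-squares minimization, and two elementary stopping facts. The lemma is still a minimax statement, but it is proved directly for finitely many affine functions. We know of no shorter proof of the full proposition. The gain for Proposition 1 is smaller because the original argument was already elementary.

**Limits.** The subcover gives no explicit bound on the number of bets. When probabilities can vanish, we give no convergence rate in Proposition 2, and none is stated in [1]. We keep the modelling assumptions of [1] and make no claim about its experiments or about real language models.

## 6. Conclusion

In a finite tree with complete logs, an audit determines the realization plan on the safe support and nothing more. With compact convex risk classes and independent resets, bets that separate individual pairs can be mixed into one that separates the classes. These two observations give Quan's interval and optimal certification rate.

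## Appendix A. Identification: proof of Proposition 1

The law of the leaf determines, and is determined by, the visit probabilities $k_j(h)x(h)$. Cancelling $k_j(h)$ wherever it is positive shows that
$$x'\text{ is equivalent to }x\iff x'=x\text{ on }R.$$

The set $R$ is closed under taking prefixes, so each leaf lies in $R$ or in the subtree of exactly one first exit. For any policy $\pi'$ with plan $x'$, grouping the leaves gives
$$J(x')=\beta_{x'}+\sum_i\mu_{x'}(h_i)V_i(\pi').$$
An action does not change $k_j$, so each $h_i$ is entered by an observation. Thus $x'(h_i)$ equals the value of $x'$ at the parent of $h_i$, which lies in $R$. If $x'$ is equivalent to $x$, it follows that $\beta_{x'}=\beta_x$ and $\mu_{x'}(h_i)=\mu_x(h_i)$. Hence $J(x')$ lies in the stated interval.

Conversely, fix $\theta\in[0,1]$. Each $V_i$ is a continuous function of the policy on its own subtree, and those policies form a product of simplices. So $V_i$ takes the value $(1-\theta)L_i+\theta U_i$. Use such a policy on each of these disjoint subtrees and keep the original policy on $R$. The resulting agent is equivalent to $x$, and its target sweeps out the interval as θ varies. ∎

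## Appendix B. Certification: proof of Proposition 2

### B.1 Payoffs and the mixed bet

Define the *payoff* of a bet $(j,e)$ at a pair $(g,b)$ by
$$A_{j,e}(g,b)=E_g\log e+1-E_be,$$
where the expectations are over the record of controller $j$. This is a finite affine function of $(g,b)$. For numbers $p,q\ge0$,
$$\sup_{u>0}\,(p\log u+p-qu)=p\log(p/q).$$
Indeed, take $u=p/q$ if both are positive. If $p=0$ both sides are $0$, and if $q=0<p$ both are $\infty$. Summing over records and maximizing over controllers gives
$$d(g,b)=\sup_{j,e}A_{j,e}(g,b).\tag{1}$$

In particular, $d$ is lower semicontinuous and attains its minimum on $G\times B$. Relative entropy is nonnegative and vanishes only for equal laws, so $\Gamma=0$ exactly when some pair in $G\times B$ is equivalent.

**Proof of the lemma.** *Cover.* By (1), the open sets $\{A_{j,e}>\gamma\}$ cover the compact set $G\times B$. Choose finitely many bets $(j_i,e_i)$ whose sets cover it, and put $a_i=A_{j_i,e_i}-\gamma$.

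*Mix.* Write $u_+=\max(u,0)$. Let $z^*$ minimize $\sum_i(a_i(z)_+)^2$ over $z\in G\times B$, and put $\lambda_i=a_i(z^*)_+$. By the covering property, some $\lambda_i$ is positive. For any $z\in G\times B$, the derivative at $z^*$ along the segment toward $z$ is nonnegative. It equals $2\sum_i\lambda_i(a_i(z)-a_i(z^*))$, so
$$\sum_i\lambda_ia_i(z)\ \ge\ \sum_i\lambda_ia_i(z^*)\ =\ \sum_i\lambda_i^2\ >\ 0.$$
Draw bet $i$ with probability proportional to $\lambda_i$, and call the resulting score $S$. The last display says that
$$E_g\log S+1-E_bS>\gamma\qquad(g\in G,\ b\in B).$$

*Rescale.* Let $\rho=\max_{b\in B}E_bS>0$ and $W=S/\rho$. Then $E_bW\le1$ on $B$. Since $\log\rho\le\rho-1$, every $g\in G$ satisfies
$$E_g\log W\ge E_g\log S+1-\rho>\gamma.\qquad∎$$

### B.2 Two stopping facts

*Wald's identity.* If $T$ is a stopping time and $E\sum_{t\le T}|\xi_t|<\infty$, then
$$E\sum_{t\le T}\xi_t=E\sum_{t\le T}E[\xi_t\mid\mathcal F_{t-1}].\tag{2}$$
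This holds term by term because $\{T\ge t\}\in\mathcal F_{t-1}$, and Fubini's theorem permits the summation.

*Ville's inequality.* Let $W_t\ge0$ be adapted with $E[W_t\mid\mathcal F_{t-1}]\le1$. Put $Z_n=W_1\cdots W_n$, and let $T$ be the first $n$ with $Z_n\ge1/\delta$. Then
$$P(T<\infty)\le\delta.\tag{3}$$
Indeed, each step multiplies $Z_{T\wedge n}$ by a factor of conditional mean at most one. So $P(T\le n)/\delta\le EZ_{T\wedge n}\le1$ for every $n$.

### B.3 Upper bound

Fix $0<\gamma<\Gamma$ and repeat the mixed bet independently, obtaining scores $W_1,W_2,\ldots$. Certify at the first time $T$ that their product $Z_n$ reaches $1/\delta$. This is δ-sound by (3).

Let $K>0$ be the largest of the finitely many values of $\log W$. It does not depend on δ. For $g\in G$, identity (2) gives
$$\gamma\,E_g(T\wedge n)\le E_g\log Z_{T\wedge n}\le\log(1/\delta)+K.$$
Letting $n\to\infty$ yields
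$$C_\delta\le\frac{\log(1/\delta)+K}{\gamma}.\tag{4}$$
Let $\delta\downarrow0$ and then $\gamma\uparrow\Gamma$. This gives $\limsup_{\delta\downarrow0}C_\delta/\log(1/\delta)\le1/\Gamma$.

### B.4 Lower bound and impossibility

Suppose $0\le\Gamma<\infty$, and let $(g,b)$ attain Γ. Consider any δ-sound certifier with $E_gT<\infty$. Put
$$\xi_t=\log\frac{p_{j_t}(Y_t\mid g)}{p_{j_t}(Y_t\mid b)},\qquad\Lambda=\sum_{t\le T}\xi_t .$$
Under $P_g$, the $\xi_t$ almost surely lie in a fixed finite set of real numbers and have conditional means at most Γ. So (2) gives $E_g\Lambda\le\Gamma E_gT$.

Now condition on all the auditor's coins. A string of records then determines the controllers used and whether the audit stops there. If a stopping string has positive $g$-probability, multiplying that probability by $\exp(-\Lambda)$ gives its $b$-probability. Summing over these strings and averaging over the coins gives
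$$E_g\exp(-\Lambda)\le P_b(T<\infty)\le\delta.$$
By Jensen's inequality,
$$\Gamma\,E_gT\ \ge\ E_g\Lambda\ \ge\ -\log E_g\exp(-\Lambda)\ \ge\ \log(1/\delta).$$
If $\Gamma=0$ this is a contradiction, so no δ-sound certifier is complete. If $\Gamma>0$ it is the required lower bound. Together with B.1 and B.3, this proves Proposition 2. ∎

### B.5 Remarks not needed for the proof

*One score per controller.* Bets that share a controller can be replaced by their weighted average. This preserves $E_bW$ and, by concavity, does not decrease $E_g\log W$. The score can therefore depend on the controller and record alone, as in [1].

*Positive record laws.* If all record probabilities are at least $\alpha>0$, the supremum in (1) needs only scores in $[\alpha,1/\alpha]$. Then $K\le2\log(1/\alpha)$ for every γ. For $\Gamma>0$, letting $\gamma\uparrow\Gamma$ in (4) gives $C_\delta\le(\log(1/\delta)+2\log(1/\alpha))/\Gamma$. This recovers the bounded excess cost obtained for positive laws in [1, Appendix B].

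*Infinitely many controllers.* Replace $\max_j$ by $\sup_j$ and consider measurable audits. Only the integrability of the $\xi_t$ in B.4 needs a new justification. Given the past and the controller, the negative part of $\xi_t$ has mean at most $E_g\exp(-\xi_t)\le1$. So $|\xi_t|$ has conditional mean at most $\Gamma+2$, and (2) still applies.

## Appendix C. Robustness: proof of Proposition 3

Let $P$ and $Q$ be the actual and nominal conditional laws at run $t$. Then
$$E_Pe_t-E_Qe_t=\int_{\min e_t}^{\max e_t}\big(P(e_t>u)-Q(e_t>u)\big)\,du\le\eta_tr_t .$$
Hence $W_t=e_t/(1+\nu_t+\eta_tr_t)$ has conditional mean at most one under the actual law. Apply (3). ∎
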